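# Stability of Absorption Probabilities and Heat Kernels under Reweighting of a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a partially absorbing random walk on an undirected graph can change when every edge weight and regularizer is multiplied by an arbitrary factor in $[1/K,K]$. We prove an exact variational formula for a distance defined by the absorption probabilities, and deduce that this distance changes by at most the factor $K$, which is optimal. It follows that, on every graph that is finite or has bounded degrees, each entry $h$ of the heat kernel $e^{-tL}$ has $\log(e/h)$ preserved within a factor $O(K)$, at all times. No volume growth condition or Harnack inequality is assumed. The same quantity is preserved up to a constant factor when the finite generating set of a group is changed. We also find the worst-case sensitivity of the whole absorption distribution, in total variation, on $n$ vertices with unrestricted weights. It is $\Theta(n^{1/3})$ for general regularizers and for PageRank, but only $\Theta(\sqrt{\log n})$ for the regularizer $\alpha I$.

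## 1 Introduction

Partially absorbing random walks (PARWs) were introduced by Wu, Li, So, Wright and Chang [20] as a common framework for PageRank, harmonic functions and label propagation. They argued that the regularizer $\Lambda=\alpha I$ gives a robust picture of the clusters of a graph. In learning, however, the edge weights come from a chosen kernel and bandwidth, and are meaningful only up to multiplicative error. A conclusion about the data should survive that error.

Random walks can be very sensitive to it. Bounded changes of the weights can destroy the Liouville property [4, 16] and alter the mixing time by an unbounded factor [12]. The known positive results are of three kinds. Diagonal quantities, such as effective resistances and return probabilities on groups [19], are stable. Off-diagonal estimates are stable on graphs with regular geometry, as expressed by Harnack inequalities [2, 3, 10]. On general graphs, spanning tree expansions give error bounds that deteriorate linearly with the number of vertices [18]. This leaves a basic question: on an arbitrary graph, how much of the probability of travelling from one vertex to another survives a change of weights?

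We show that its logarithm survives, up to constants that do not depend on the graph, for the PARW with $\Lambda=\alpha I$ and for the heat kernel behind it. For other regularizers this holds for the geometric mean of the two directions of travel. The reason is that the classical exponential weight method for proving decay, once optimized, is an identity. It therefore gives lower bounds as well as upper bounds.

We also find the sharp orders of sensitivity for the probability of absorption in a set. They show that $\Lambda=\alpha I$ is exponentially better conditioned than PageRank in the worst case.

Section 2 proves the identity, Section 3 treats heat kernels and absorption distributions, and Section 4 gives matching examples. Section 5 concludes. The longer proofs are in the appendix.

## 2 The Absorption Distance

Let $\mathcal G=(\mathcal V,W)$ be a connected undirected weighted graph without loops, with degrees $d_i=\sum_jw_{ij}$ and Laplacian $L=D-W$. Let $\Lambda=\mathrm{diag}(\lambda_i)$ with all $\lambda_i>0$. At vertex $i$, the PARW is absorbed with probability $\lambda_i/(\lambda_i+d_i)$ and moves to $j$ with probability $w_{ij}/(\lambda_i+d_i)$. Put
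$$M=\Lambda+L,\qquad G=M^{-1},\qquad A=[a_{ij}]=G\Lambda .$$
Then $a_{ij}$ is the probability that the walk from $i$ is absorbed at $j$ [20, Theorem 2.1].

Unless a graph is declared finite, it may be infinite. In that case we assume that it is locally finite, that $\sup_id_i<\infty$, and that the $\lambda_i$ are bounded away from $0$ and $\infty$. Matrices then act on $\ell^2(\mathcal V)$.

Sums over $e=\{x,y\}$ count each edge once, and $\nabla_e\varphi=\varphi(x)-\varphi(y)$ for a fixed orientation. We call $(W,\Lambda)$ and $(W',\Lambda')$ **$K$-close** if they have the same edges and all ratios $w'_e/w_e$ and $\lambda_i'/\lambda_i$ lie in $[1/K,K]$. Primes always refer to the second system.

Define
$$\rho_{ij}=\sqrt{\frac{a_{ij}a_{ji}}{a_{ii}a_{jj}}}=\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}},\qquad \delta(i,j)=\operatorname{arccosh}\frac1{\rho_{ij}} .\tag{1}$$
For $i\ne j$ we have $0<\rho_{ij}<1$. We call $\delta$ the *absorption distance*. It differs from $\log(1/\rho_{ij})$ by at most $\log2$.

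### 2.1 A Variational Formula

Call a bounded function $\psi:\mathcal V\to\mathbb R$ *admissible* for $M$ if
$$\sum_{e=\{x,y\}}2w_e(\cosh\nabla_e\psi-1)\,\varphi(x)\varphi(y)\le\varphi^\top M\varphi\qquad\text{for all }\varphi\in\ell^2(\mathcal V).\tag{2}$$
Regard $e^{\pm\psi}$ as diagonal matrices. Then (2) says that
$$M_\psi=\tfrac12\big(e^{\psi}Me^{-\psi}+e^{-\psi}Me^{\psi}\big)$$
is positive semidefinite.

**Theorem 2.1.** *For all vertices $i,j$,*
$$\delta(i,j)=\max\{\psi(i)-\psi(j):\ \psi\text{ admissible for }M\}.$$
*In particular, $\delta$ is a metric.*

*Proof.* Assume $i\ne j$. Let $\psi$ be admissible and put $N=e^\psi Me^{-\psi}$. For $v=N\varphi$ we have $v^\top N^{-1}v=\varphi^\top M_\psi\varphi\ge0$. So the symmetric part of $N^{-1}$, whose entries are $G_{xy}\cosh(\psi(x)-\psi(y))$, is positive semidefinite. Its principal minor on $\{i,j\}$ gives $\rho_{ij}\cosh(\psi(i)-\psi(j))\le1$. Hence $\psi(i)-\psi(j)\le\delta(i,j)$.

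To attain equality, write $\rho=\rho_{ij}$ and $\tau=e^{-\delta(i,j)}$, so that $\rho=2\tau/(1+\tau^2)>\tau$. Set
$$\gamma_k(x)=G_{xk}/\sqrt{G_{kk}},\qquad p=\gamma_i-\tau\gamma_j,\qquad q=\gamma_j-\tau\gamma_i .$$
The ratio $G_{xk}/G_{kk}$ is the probability that the walk from $x$ visits $k$. One way to visit $i$ is to visit $j$ and then $i$, so the strong Markov property gives $\gamma_i\ge\rho\gamma_j$. Likewise $\gamma_j\ge\rho\gamma_i$. Thus $p$ and $q$ are positive, and $\psi=\frac12\log(p/q)$ is bounded.

The function $q\,Mp+p\,Mq$, with pointwise products, vanishes outside $\{i,j\}$. At each of $i$ and $j$ it equals
$$(\rho-\tau)-\tau(1-\tau\rho)=0.$$
With $\varphi_0=\sqrt{pq}$, this function is $2\varphi_0M_\psi\varphi_0$. So $M_\psi\varphi_0=0$. Expanding the square and using this equation gives, for finitely supported $\varphi$,
$$\varphi^\top M_\psi\varphi=\sum_{e=\{x,y\}}w_e\cosh(\nabla_e\psi)\,\varphi_0(x)\varphi_0(y)\big(\nabla_e(\varphi/\varphi_0)\big)^2\ge0 .$$
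Since $M_\psi$ is bounded, $\psi$ is admissible.

Finally, $p(i)/q(i)=(1-\tau\rho)/(\rho-\tau)=1/\tau$ and $p(j)/q(j)=\tau$. Therefore $\psi(i)-\psi(j)=\delta(i,j)$. The triangle inequality follows from the formula. $\square$

The two sides of (2) can be compared separately, which gives our main inequality.

**Theorem 2.2.** *Suppose $W\le K_1W'$ entrywise and $M'\preceq K_2M$, where $K_1K_2\ge1$. Then $\delta'\le\sqrt{K_1K_2}\,\delta$. In particular, $K$-close systems satisfy*
$$K^{-1}\delta(i,j)\le\delta'(i,j)\le K\,\delta(i,j)\qquad\text{for all }i,j.\tag{3}$$

*Proof.* Let $\kappa=\sqrt{K_1K_2}$ and let $\psi$ be admissible for $M'$. The power series of $\cosh$ gives $\cosh(s/\kappa)-1\le\kappa^{-2}(\cosh s-1)$. So the left side of (2), for $W$ and $\psi/\kappa$, is at most
$$\frac{K_1}{\kappa^2}\sum_e2w'_e(\cosh\nabla_e\psi-1)|\varphi(x)\varphi(y)|\le\frac1{K_2}|\varphi|^\top M'|\varphi|\le|\varphi|^\top M|\varphi|\le\varphi^\top M\varphi .$$
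Thus $\psi/\kappa$ is admissible for $M$, and Theorem 2.1 applies. $\square$

The factor $K$ in (3) is optimal at every value of $\delta$ (Section 4). Inequality (3) also certifies predictions. Suppose a vertex is classified by its nearest labeled vertex in $\delta$, and all labels of other classes are more than $K^2$ times as far. Then every $K$-close system makes the same prediction.

For the absorption probabilities themselves we obtain the following.

**Corollary 2.3.** *Let $s_{ij}=\sqrt{a_{ij}a_{ji}}$, which equals $a_{ij}$ when $\Lambda$ is a multiple of $I$. Then $K$-close systems satisfy*
$$s'_{ij}\ge\frac2{K^2}\Big(\frac{s_{ij}}2\Big)^{K}.$$

### 2.2 Limits of the Absorption Distance

Let $\delta_\alpha$ denote the absorption distance for the regularizer $\alpha\Lambda$. Theorem 2.2 with $K_1=1$ gives
$$\delta_{\beta\alpha}\le\sqrt\beta\,\delta_\alpha\qquad(\beta\ge1).\tag{4}$$
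So $\delta_\alpha^2/\alpha$ is nonincreasing in $\alpha$. Its limit at $0$ is expressed by the pseudo-inverse $L^+$.

**Proposition 2.4.** *On a finite graph, let $R_{ij}=L^+_{ii}+L^+_{jj}-2L^+_{ij}$. Then $\delta_\alpha(i,j)^2/\alpha$ increases to $(\operatorname{tr}\Lambda)R_{ij}$ as $\alpha\downarrow0$.*

On an infinite transient graph, $(\alpha\Lambda+L)^{-1}$ increases entrywise to the Green function as $\alpha\downarrow0$. We write $\delta_0=\lim_{\alpha\downarrow0}\delta_\alpha$, which is (1) for the Green function.

### 2.3 Relations with Earlier Work

**Relations with Graph Distances.** For $\Lambda=\alpha I$, the quantity $\log(1/\rho_{ij})$ is, up to scaling, Chebotarev's logarithmic forest distance [6]. On a transient group its limit as $\alpha\downarrow0$ is the Green metric of Blachère and Brofferio [5]. The arccosh normalization is the image attenuation of classical two-port circuit theory.

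**Relations with Decay Estimates.** The inequality $\psi(i)-\psi(j)\le\delta(i,j)$ is a form of the method of Combes and Thomas [8], Agmon [1] and Davies [9]. The ground state identity is classical. Geometric means of positive solutions were used to construct optimal Hardy weights in [11, 15]. What we add is the choice of $p$ and $q$ that makes the method exact, and the stability theorems that follow. We are not aware of an earlier statement of Theorem 2.1 or 2.2.

**Relations with Stability Theorems.** Delmotte [10] and Barlow and Bass [2] proved stability of two-sided Gaussian and sub-Gaussian heat kernel bounds. These bounds force volume doubling. Where they apply, they are finer than ours, since they also preserve the prefactor. Pittet and Saloff-Coste [19] treat all finitely generated groups, on the diagonal. Theorems 3.1 and 3.2 hold off the diagonal and need neither regularity nor symmetry.

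**Relations with Perturbation Bounds.** By the matrix-forest theorem [7], $a_{ij}$ is a ratio of homogeneous polynomials of degree $n$ with nonnegative coefficients. So it changes by a factor of at most $K^{2n}$. This parallels O'Cinneide's bound for stationary distributions [18], and the forest argument is applied to first-hit laws in [14]. Corollary 2.3 does not involve $n$, and Theorem 3.3 replaces the linear dependence in total variation by the correct orders.

## 3 PARWs under Reweighting

### 3.1 PARWs with $\Lambda=\alpha I$ and Heat Kernels

In this subsection $\delta_\alpha$ refers to the regularizer $\alpha I$. Let $h_t(x,y)$ be the entries of $e^{-tL}$. They are the transition probabilities of the walk that crosses each edge at a rate equal to its weight. The PARW is this walk stopped at an exponential time:
$$a_{xy}=\int_0^\infty\alpha e^{-\alpha t}h_t(x,y)\,dt.\tag{5}$$
The sublinear growth in (4) allows us to remove the averaging in (5), and to compare two heat kernels at the same time.

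**Theorem 3.1.** *If $K^{-1}W\le W'\le KW$ entrywise, then for all $t>0$ and all vertices $x,y$,*
$$\frac1{800K}\,\log\frac e{h_t(x,y)}\le\log\frac e{h'_t(x,y)}\le800K\,\log\frac e{h_t(x,y)} .$$

Under bounded geometry the edges may change as well. Call two graphs on the same vertex set **$B$-comparable** if the following hold:

- In both graphs, each vertex has at most $B$ neighbors and each edge weight lies in $[1/B,B]$.
- The ends of each edge of either graph are joined by a path of at most $B$ edges in the other.

**Theorem 3.2.** *(a) There is $C=C(B)$ such that $B$-comparable graphs satisfy, for all $\alpha,t>0$ and all $x,y$,*
$$\delta'_\alpha(x,y)\le C\,\delta_\alpha(x,y),\qquad \log\frac e{h'_t(x,y)}\le C\log\frac e{h_t(x,y)} .$$

*(b) Every quasi-isometry between connected, transient, unweighted graphs of bounded degree is also a quasi-isometry for their distances $\delta_0$.*

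Two symmetric, finitely supported, generating probability measures on a group define $B$-comparable graphs for some $B$. So the function $(t,x,y)\mapsto\log(e/h_t(x,y))$, up to a bounded factor, depends only on the group.

### 3.2 Absorption Distributions

Label propagation uses the probability of absorption in a set. Its error is measured by
$$\|\mathbf a_i-\mathbf a_i'\|_{\rm TV}=\max_{\mathcal S\subseteq\mathcal V}\Big|\sum_{j\in\mathcal S}(a_{ij}-a'_{ij})\Big|,$$
where $\mathbf a_i$ is row $i$ of $A$. Here the size of the graph must enter, and the regularizer determines how.

**Theorem 3.3.** *Let two systems on $n$ vertices be $e^\eta$-close. For every vertex $i$,*
$$\|\mathbf a_i-\mathbf a_i'\|_{\rm TV}\le\tfrac\eta2\big(1+n^{1/3}\big).$$
*If $\Lambda$ and $\Lambda'$ are multiples of $I$, then*
$$\|\mathbf a_i-\mathbf a_i'\|_{\rm TV}\le\tfrac\eta2\Big(1+\sqrt{\tfrac12\log n}\Big).$$

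Neither bound depends on the range of the weights or the size of the regularizer. Both have the right order, and PageRank attains the larger one.

**Theorem 3.4.** *There is $c>0$ such that each of the following holds for infinitely many $n$ and all $\eta\in(0,1]$, for some $e^\eta$-close systems on $n$ vertices and some vertex $i$.*

*(a) $\Lambda=\Lambda'=\alpha I$ and $\|\mathbf a_i-\mathbf a_i'\|_{\rm TV}\ge c\min(1,\eta\sqrt{\log n})$.*

*(b) $\Lambda=\Lambda'=\alpha D=\alpha D'$ and $\|\mathbf a_i-\mathbf a_i'\|_{\rm TV}\ge c\min(1,\eta n^{1/3})$.*

The example for (b) uses weights of widely different magnitudes.

## 4 Examples

**Paths.** Take the path $0,\dots,N$ with unit weights. Let $\lambda_x=2(\cosh s-1)$ at interior vertices, and half of this at the ends. Then $G_{xN}$ is proportional to $\cosh(sx)$, so by symmetry $\delta(0,N)=Ns$.

Dividing $W$ by $K$ and multiplying $\Lambda$ by $K$ replaces $s$ by $s'$, where $\cosh s'-1=K^2(\cosh s-1)$. If $N\to\infty$ with $Ns$ fixed, then $\delta'/\delta\to K$. Thus (3) is sharp at every distance.

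The linear dependence on $K$ in Theorem 3.1 is also necessary. On $\mathbb Z$ with $x=\lfloor t^{3/5}\rfloor$ and $t\to\infty$, we have $\log(1/h_t(0,x))\sim x^2/(4t)$. Dividing the weights by $K$ multiplies this by $K$.

**Trees: proof of Theorem 3.4(a).** We bias a binary tree, as in [4, 12]. Let the tree have depth $2k$, with $k$ large, unit weights and root $i$. Put $\alpha=(4/5)^k$. In $W'$, give left edges weight $e^\eta$ and right edges weight $e^{-\eta}$.

Connect each vertex to ground by conductance $\alpha$ and inject a unit current at the root. Then $a'_{ix}$ is the current to ground at $x$. Let $s_\ell$ be the conductance to ground of a subtree rooted at depth $\ell$. We have $s_{2k}=\alpha$ and
$$s_\ell=\alpha+\frac{s_{\ell+1}}{1+s_{\ell+1}e^{-\eta}}+\frac{s_{\ell+1}}{1+s_{\ell+1}e^{\eta}} .$$
The current entering a vertex splits in proportion to these three terms. The sum of the last two increases with $s_{\ell+1}$, and is at least $\frac54s_{\ell+1}$ when $s_{\ell+1}\le\frac12$. Hence $s_\ell\ge\frac12$ for $\ell\le k$.

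The absorbing vertex therefore has depth at least $k$ with probability at least $1-2k\alpha$. Conditioned on this event, the first $k$ turns on the path to it are independent. Each has left-to-right odds at least
$$\frac{2+e^\eta}{2+e^{-\eta}}\ge1+\frac{2\eta}3,$$
so it goes left with probability at least $\frac12+\frac\eta8$.

Consider the sign of the number of left turns minus right turns among these $k$ turns, and extend it by zero to depths below $k$. Its mean under $\mathbf a_i$ is zero. By the standard estimate for a majority of biased coins, its mean under $\mathbf a_i'$ is $\Omega(\min(1,\eta\sqrt k))$. Since $k=\Theta(\log n)$, the claim follows. $\square$

**Cylinders: proof of Theorem 3.4(b).** For large $N$, take the vertices $(\ell,z)$ with $0\le\ell\le N^2$ and $z\in\mathbb Z_N$, so that $n=\Theta(N^3)$. Join $(\ell,z)$ to $(\ell+1,z\pm1)$ with weight $R^\ell$ in $W$ and weight $(1\pm\epsilon)R^\ell$ in $W'$, where
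$$\epsilon=\min\big(\eta/2,\ 1/(10N)\big).$$
The weights are $e^\eta$-close, and $D'=D$. Let $\alpha=N^{-2}$, $\beta=\alpha/(1+\alpha)$, $\omega=2\pi/N$ and $i=(0,0)$.

Use the test function equal to $\sin\omega z$ on the levels $N^2/4\le\ell\le N^2/2$ and to zero elsewhere. Its mean under $\mathbf a_i$ is zero by symmetry.

Except at the last level, a step decreases $\ell$ with probability at most $1/R$. The walk is absorbed with probability $\beta$ at each visit. So, as $R\to\infty$, the mean under $\mathbf a'_i$ tends to
$$\sum_{N^2/4\le\ell\le N^2/2}\beta(1-\beta)^\ell\,\operatorname{Im}\big(\cos\omega+\sqrt{-1}\,\epsilon\sin\omega\big)^\ell .$$
The coefficients sum to $\Omega(1)$. Each power has modulus at least $\cos^\ell\omega=\Omega(1)$. Its argument $\ell\arctan(\epsilon\tan\omega)$ lies in $[\epsilon N,4\epsilon N]\subseteq[0,0.4]$. The sum is therefore $\Omega(\epsilon N)$, and a large finite $R$ proves the claim. $\square$

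## 5 Conclusions

The absorption distance has an exact variational description, and reweighting by factors in $[1/K,K]$ distorts it by at most $K$. This gives pointwise stability, on the logarithmic scale, of heat kernels and of PARWs with $\Lambda=\alpha I$. For whole absorption distributions, that regularizer has worst-case sensitivity $\Theta(\sqrt{\log n})$, against $\Theta(n^{1/3})$ for PageRank. This is one precise sense in which the choice recommended in [20] is robust. We have not determined the best constant in Theorem 3.1.

## Appendix

**Proof of Corollary 2.3.** We have $s_{ij}=\rho_{ij}\sqrt{a_{ii}a_{jj}}$. Since $\cosh(K\delta)\le2^{K-1}\cosh^K\delta$, inequality (3) gives $\rho'_{ij}\ge2^{1-K}\rho_{ij}^K$. Since $M'\preceq KM$, we have $G'_{ii}\ge G_{ii}/K$. Hence $a'_{ii}\ge a_{ii}/K^2\ge a_{ii}^K/K^2$, and likewise for $j$. Multiplying these bounds proves the claim. $\square$

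**Proof of Proposition 2.4.** Diagonalizing $\Lambda^{-1/2}L\Lambda^{-1/2}$ gives
$$(\alpha\Lambda+L)^{-1}=\frac{\mathbf 1\mathbf 1^\top}{\alpha\operatorname{tr}\Lambda}+Z+O(\alpha),$$
where $Z$ is symmetric and $LZL=L$. Thus $Z_{ii}+Z_{jj}-2Z_{ij}=R_{ij}$, and
$$1/\rho_{ij}=1+\tfrac12\alpha(\operatorname{tr}\Lambda)R_{ij}+O(\alpha^2).$$
This gives the limit. Monotonicity is (4). $\square$

**Lemma A.1.** *Let $\kappa\ge1$. Suppose two graphs on the same vertex set satisfy $L'\preceq\kappa L$, and $\delta'_{\kappa\alpha}\le\kappa\delta_\alpha$ for all $\alpha>0$, with scalar regularizers. If $F\ge1$ and $h_t(x,y)\ge e^{-F}$, then $h'_t(x,y)\ge e^{-771\kappa F}$.*

*Proof. Step 1: early arrival.* We show that, for any $x,y$ and $F\ge1$,
$$h_t(x,y)\ge e^{-F}\quad\Longrightarrow\quad\max_{0\le s\le t/2}h'_s(x,y)\ge e^{-85\kappa F}.\tag{6}$$
We have $|\partial_sh_s(x,y)|\le\|Le^{-sL}\|\le1/(es)$. So $h_s(x,y)\ge e^{-F}/2$ for $t\le s\le t(1+e^{-F})$. Taking $\alpha=F/t$ in (5),
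$$a_{xy}\ge Fe^{-F}\cdot e^{-F-1}\cdot\tfrac12e^{-F}\ge e^{-5F}.$$

On the second graph use $\alpha'=196\kappa\alpha$. By (4) and the hypothesis, $\delta'_{\alpha'}\le14\kappa\delta_\alpha$. Hence $\rho'_{xy}\ge(\rho_{xy}/2)^{14\kappa}$. Also $L'/\alpha'\preceq L/\alpha$, so $a'_{zz}\ge a_{zz}$ for every $z$. Since $a_{zz}\le1$, we obtain
$$a'_{xy}\ge(a_{xy}/2)^{14\kappa}\ge e^{-84\kappa F}.$$
On the other hand, (5) gives
$$a'_{xy}\le\max_{s\le t/2}h'_s(x,y)+e^{-\alpha't/2},$$
and $e^{-\alpha't/2}=e^{-98\kappa F}$. This proves (6).

*Step 2: a place to wait.* Let $v=h_t(x,\cdot)$ and $b=\|v\|^2\ge e^{-2F}$. Put $\varphi=(v-b/4)_+$, and let $\mathcal Z$ be its support. On $\mathcal Z$ we have $v\ge b/4\ge e^{-4F}$. Since $\sum_zv(z)\le1$, it follows that $|\mathcal Z|\le e^{4F}$. Summing $\varphi^2\ge v^2-bv/2$ gives $\|\varphi\|^2\ge b/2$.

Let $\mu$ be the spectral measure of $L$ at $x$, so that $b=\int e^{-2t\xi}d\mu(\xi)$. Truncation does not increase energy. Jensen's inequality for the concave function $r\log(1/r)$ then gives
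$$\varphi^\top L\varphi\le v^\top Lv=\int\xi e^{-2t\xi}d\mu(\xi)\le\frac b{2t}\log\frac1b\le\frac{bF}t .$$
Therefore $t\,\varphi^\top L'\varphi\le2\kappa F\|\varphi\|^2$. By Jensen's inequality again,
$$\varphi^\top e^{-tL'}\varphi\ge e^{-2\kappa F}\|\varphi\|^2 .$$
The principal submatrix of $e^{-tL'}$ on $\mathcal Z$ is positive semidefinite, so its trace is at least $e^{-2\kappa F}$. Thus some $z\in\mathcal Z$ has $h'_t(z,z)\ge e^{-6\kappa F}$.

*Step 3: concatenation.* Apply (6) to $x,z$ with $4F$ in place of $F$. It gives $r\le t/2$ with $h'_r(x,z)\ge e^{-340\kappa F}$. Diagonal entries of the heat kernel are nonincreasing in time, so
$$h'_t(x,x)\ge h'_r(x,z)^2\,h'_{t-2r}(z,z)\ge e^{-686\kappa F}.$$
Let $s$ attain the maximum in (6) for $x,y$. Then
$$h'_t(x,y)\ge h'_{t-s}(x,x)\,h'_s(x,y)\ge e^{-771\kappa F}.\qquad\square$$

**Proof of Theorem 3.1.** We have $W\le KW'$, $L'\preceq KL$ and $K\alpha I+L'\preceq K(\alpha I+L)$. Theorem 2.2 gives $\delta'_{K\alpha}\le K\delta_\alpha$. Apply Lemma A.1 with $\kappa=K$ and $F=\log(e/h_t(x,y))$. Exchanging the graphs gives the other inequality. $\square$

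**Proof of Theorem 3.2.** (a) Below, $C$ denotes constants depending only on $B$. For each edge $e'$ of $\mathcal G'$, fix a path $P(e')$ in $\mathcal G$ of at most $B$ edges joining its ends. Each edge of $\mathcal G$ lies on at most $C$ of these paths. Cauchy–Schwarz gives $L'\preceq CL$, and symmetrically $L\preceq CL'$.

Let $\psi$ be admissible for $M=\alpha I+L$, and put $b_e=\cosh\nabla_e\psi-1$. Testing (2) on the indicator of the two ends of $e$ gives $b_e\le C(1+\alpha)$. Since $\|L\|\le C$, we also have $(1+\alpha)L\preceq CM$. Using
$$\varphi(x)^2+\varphi(y)^2=2\varphi(x)\varphi(y)+(\nabla_e\varphi)^2$$
and (2), we obtain
$$\sum_{e=\{x,y\}}w_eb_e\big(\varphi(x)^2+\varphi(y)^2\big)\le C\,\varphi^\top M\varphi .\tag{7}$$

Let $0<\theta\le1/B$. For an edge $e'=\{x',y'\}$ of $\mathcal G'$, we have $|\nabla_{e'}\psi|\le B\max_{e\in P(e')}|\nabla_e\psi|$. Hence
$$\cosh(\theta\nabla_{e'}\psi)-1\le\theta^2B^2\sum_{e\in P(e')}b_e .$$
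Moreover, every vertex $x$ of $P(e')$ satisfies
$$2|\varphi(x')\varphi(y')|\le4\varphi(x)^2+C\sum_{e\in P(e')}(\nabla_e\varphi)^2 .$$
Multiply these bounds, taking $x$ to be an end of $e$ in the term containing $b_e$, and sum over $e'$. By (7) and $b_e\le C(1+\alpha)$, the left side of (2) for $W'$ and $\theta\psi$ is at most
$$C\theta^2\big(\varphi^\top M\varphi+(1+\alpha)\varphi^\top L\varphi\big)\le C\theta^2\,\varphi^\top(\alpha I+L')\varphi .$$
For small $\theta=\theta(B)$, the function $\theta\psi$ is therefore admissible for $\alpha I+L'$. Theorem 2.1 gives $\delta_\alpha\le\delta'_\alpha/\theta$, and by symmetry $\delta'_\alpha\le\delta_\alpha/\theta$.

By (4), $\delta'_{\kappa\alpha}\le\sqrt\kappa\,\delta_\alpha/\theta$. So Lemma A.1 applies for large $\kappa=\kappa(B)$, which gives the heat kernel bound.

(b) Let $\pi:\mathcal V\to\mathcal V'$ be the quasi-isometry and $\sigma$ a quasi-inverse. We form two graphs on $\mathcal V\sqcup\mathcal V'$. The first is $\mathcal G$ with each $v'\in\mathcal V'$ attached as a leaf to $\sigma(v')$. The second is $\mathcal G'$ with each $v\in\mathcal V$ attached as a leaf to $\pi(v)$.

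The fibers of $\pi$ and $\sigma$ have bounded size, and the two graphs are $B$-comparable for some $B$. Letting $\alpha\downarrow0$ in (a), their distances $\delta_0$ agree up to a constant factor.

Adding leaves does not change the Green function on the original vertices. A leaf $v$ attached to $y$ has $G_{vy}=G_{yy}$ and $G_{vv}=G_{yy}+1$. Since $G_{yy}\ge1/d_y$, the distance $\delta_0(v,y)$ is uniformly bounded. The triangle inequality now gives
$$C^{-1}\delta_0(x,y)-C\le\delta_0'(\pi x,\pi y)\le C\,\delta_0(x,y)+C,$$
with $C$ depending only on $B$. Adjacent vertices have $\rho\ge1/B$, so the image of $\pi$ is also coarsely dense for $\delta_0'$. $\square$

For the remaining proofs the graph is finite. Fix a vertex $i$ and $f\in[0,1]^n$, and put
$$g(x)=G_{xi},\qquad u=Af,\qquad c_e=w_e|\nabla_eg|,\qquad T=\sum_ec_e|\nabla_eu| .$$
Thus $Mu=\Lambda f$, the vector $Mg$ is the indicator of $i$, and $0<g\le g(i)$.

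**Lemma A.2.** *We have*
$$\sum_{e=\{x,y\}}w_e\big(g(x)+g(y)\big)(\nabla_eu)^2+\sum_xa_{ix}\big(f(x)-u(x)\big)^2\le\frac14 .$$

*Proof.* From $Mu=\Lambda f$ we get, at each vertex $x$,
$$\sum_yw_{xy}\big(u(y)-u(x)\big)^2+\lambda_x\big(f(x)-u(x)\big)^2=\lambda_xf(x)^2-\big(M(u^2)\big)(x).$$
Multiply by $g(x)$ and sum. The right side becomes $\sum_xa_{ix}f(x)^2-u(i)^2$, the variance of $f$ under $\mathbf a_i$. This is at most $\frac14$. $\square$

The next estimate uses a pairwise interaction potential, in the spirit of Glimm's functional [13].

**Lemma A.3.** $\sum_ec_e^2\,|\nabla_eu|\le\frac14$.

*Proof.* Attach to each vertex $x$ a sink $\bar x$ by an edge of weight $\lambda_x$, and set $g(\bar x)=0$ and $u(\bar x)=f(x)$. In the enlarged graph, every original vertex $x$ satisfies
$$\sum_yw_{xy}\big(u(y)-u(x)\big)=0,\qquad\sum_yw_{xy}\big(g(x)-g(y)\big)=\mathbf 1_{x=i}.\tag{8}$$

Let $\theta\in(0,g(i))$ not be a value of $g$. Let $E_\theta$ be the set of edges $e=(x,y)$ with $g(x)>\theta>g(y)$. To each of them assign a particle of mass $c_e$ at the position
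$$z_e(\theta)=u(x)+\frac{g(x)-\theta}{g(x)-g(y)}\big(u(y)-u(x)\big)\in[0,1].$$
By (8), the masses sum to $1$. As $\theta$ decreases, particle $e$ moves with momentum $m_e=w_e(u(y)-u(x))$.

For every nondecreasing function $\sigma$,
$$\sum_{e\in E_\theta}\sigma(z_e)m_e\ge\sum_{e=(x,y)\in E_\theta}\sigma(u(x))\,m_e=\sum_{e\subseteq\{g>\theta\}}w_e\,\nabla_e\sigma(u)\,\nabla_eu\ge0.\tag{9}$$
The equality follows by multiplying the first equation of (8) by $\sigma(u(x))$ and summing over $\{g>\theta\}$.

Define
$$\Psi(\theta)=\frac12\sum_{e,e'\in E_\theta}c_ec_{e'}|z_e-z_{e'}|\in[0,\tfrac14].$$
When $\theta$ passes a value $g(x)$, the particles arriving at $x$ and those leaving it all sit at $u(x)$. By (8), the two groups have equal mass. So $\Psi$ extends to a continuous, piecewise linear function on $(0,g(i))$.

For all but finitely many $\theta$, particles at the same position have the same velocity, and
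$$-\frac{d\Psi}{d\theta}=\sum_{e'\in E_\theta}c_{e'}\sum_{e\in E_\theta}\operatorname{sgn}(z_e-z_{e'})\,m_e .$$
Fix $e'$. Apply (9) with $\sigma(z)=\operatorname{sgn}(z-z_{e'})$ for $z\ne z_{e'}$ and $\sigma(z_{e'})=-\operatorname{sgn}m_{e'}$. The momenta of the particles at $z_{e'}$ have a common sign, so the inner sum is at least $|m_{e'}|$. Thus
$$-\frac{d\Psi}{d\theta}\ge\sum_{e\in E_\theta}c_e|m_e| .$$
Integrate over $\theta$. Edge $e$ is present on an interval of length $|\nabla_eg|$, and so contributes $c_e^2|\nabla_eu|$. $\square$

**Proof of Theorem 3.3.** Interpolate by $w_e^{1-s}(w_e')^s$ and $\lambda_x^{1-s}(\lambda_x')^s$ for $0\le s\le1$. The logarithmic derivatives $\xi_e$ and $\xi_x$ have absolute value at most $\eta$. Differentiating $Mu=\Lambda f$ gives
$$\frac{d}{ds}u(i)=\sum_x\xi_xa_{ix}\big(f(x)-u(x)\big)-\sum_e\xi_ew_e\,\nabla_eg\,\nabla_eu .$$
By Lemma A.2 and Cauchy–Schwarz, the absolute value is at most $\eta(\frac12+T)$. It therefore suffices to bound $T$ along the interpolation, integrate, and maximize over $f$.

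*General $\Lambda$.* Hold the vectors $g$ and $u$ fixed. The triple $(Lg,Lu,T)$ is then linear in the edge weights. It lies in a space of dimension at most $2n-1$, since $Lg$ and $Lu$ each sum to zero. By Carathéodory's theorem for cones, the same triple is produced by nonnegative weights supported on at most $2n$ edges.

The equations for $g$ and $u$ are unchanged, so Lemmas A.2 and A.3 hold for these new weights. We have $c_e\le w_e(g(x)+g(y))$. Hölder's inequality gives
$$T\le\Big(\sum_ec_e^2|\nabla_eu|\Big)^{1/3}\Big(\sum_ec_e(\nabla_eu)^2\Big)^{1/3}(2n)^{1/3}\le\Big(\frac{2n}{16}\Big)^{1/3}=\frac{n^{1/3}}2 .$$

*Scalar $\Lambda$.* The regularizer stays scalar along the interpolation, so $g$ is proportional to $\mathbf a_i$. We use an entropy estimate of the kind introduced by Nash [17]:
$$\sum_ew_e\,\nabla_eg\,\nabla_e\log g=\sum_x(Lg)(x)\log g(x)=\sum_xa_{ix}\log\frac{a_{ii}}{a_{ix}}\le\log n .$$
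For $a,b>0$ we have $(a-b)^2/(a+b)\le\frac12(a-b)\log(a/b)$. Cauchy–Schwarz and Lemma A.2 now give
$$T^2\le\sum_e\frac{w_e(\nabla_eg)^2}{g(x)+g(y)}\cdot\sum_ew_e\big(g(x)+g(y)\big)(\nabla_eu)^2\le\frac{\log n}8 .\qquad\square$$
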